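\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}

\title{Collision Resolution with Successive Interference Cancellation
in $n+n^{o(1)}$ Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, on the collision channel with ideal successive interference
cancellation and broadcast feedback, an unknown number $n$ of anonymous users
can be resolved in $n+\exp(O(\sqrt{\log n}))$ slots on average. The best
$d$-ary tree algorithm needs about $n/\log 2$ slots, and a perfect schedule
needs $n$. We also prove that every scheme whose transmission patterns ignore
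the feedback needs $n+\Omega(\sqrt n)$ slots. With gated access, our protocol
is stable for every Poisson arrival rate $\lambda<1$. Its mean delay is
$(1-\lambda)^{-1-o(1)}$ as $\lambda\to1$, which is the optimal exponent. The
results are asymptotic and the constants are large.
\end{abstract}

\begin{IEEEkeywords}
random access, tree algorithms, successive interference cancellation, coded
slotted ALOHA, feedback, asymptotic analysis.
\end{IEEEkeywords}

\section{Introduction}

In the random access problem, $n$ users who cannot talk to each other must each
deliver a packet to an access point (AP). With successive interference
cancellation (SIC), the AP stores collisions and subtracts decoded packets from
them. Yu and Giannakis \cite{yu} combined this with tree splitting and obtained
the algorithm SICTA. Vogel, Deshpande, Stefanovi\'c and Kellerer \cite{vogel}
determined the throughput of $d$-ary SICTA for all splitting probabilities. Up
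to small oscillations its maximum is $\log2$, for every $d$. They also studied
the delay and the number of collisions that the AP has to store.

Behind this optimisation lies a more basic question: given SIC and feedback,
how many slots does it cost that the users are not scheduled? Even the best
SICTA loses about $0.44n$ slots. Coded ALOHA reduces the loss to $o(n)$
\cite{narayanan}. In this work we reduce it to $n^{o(1)}$.

Section \ref{sec:results} contains the model and the results. Section
\ref{sec:background} explains the idea of the protocol and discusses related
work. The proofs are in Section \ref{sec:analysis}.

\subsection{Overview of our contributions}

Our main contribution is a protocol in which all but $\exp(O(\sqrt{\log n}))$
slots deliver a packet. The receiver is that of SICTA. It only subtracts decoded
packets, and it never learns how many packets a collision contains. The feedback
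is richer than in SICTA, since the AP sometimes broadcasts an index of
$O(\log n)$ bits.

The protocol rests on two observations. First, a user that the AP can address
individually turns a slot that would have been idle into a success. Second, SIC
allows the AP to locate such users \emph{without decoding them}, and almost
without losing slots.

We then show that this use of feedback cannot be dispensed with. If the users
draw their transmission patterns in advance, independently and from any common
distribution, then order $\sqrt n$ slots are lost. So no choice of degree
distribution or spatial coupling allows coded ALOHA to match our protocol.
Finally, we derive the consequences for delay and for receiver memory.

\section{Results}\label{sec:results}

\subsection{A mathematical model for random access with SIC}

Time is slotted. The users run the same algorithm with independent private
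randomness, and nobody knows $n$. In each slot the AP receives the sum of the
transmitted packets. A packet carries the random choices of its sender, so a
decoded packet can be cancelled from every slot, past or future. After
cancellation, a slot is \emph{idle}, a \emph{success} or a \emph{collision} if it
contains zero, one or at least two undecoded packets. The AP can distinguish
these three cases, and it can decode the packet in a success. It has no other way
to decode. In particular, each slot yields at most one packet.

After each slot, the AP broadcasts a message to all users. The collision
resolution interval (CRI) ends when the AP has decoded every packet and knows
this. As in \cite{vogel}, we write $l_n$ for its length and $L_n=\E[l_n]$.
Clearly $l_n\ge n$.

We call a protocol \emph{open-loop} if each user draws in advance the set of
slots in which it will transmit. Feedback then serves only to silence decoded
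users and to end the CRI. Irregular repetition slotted ALOHA and frameless ALOHA
with fixed access probabilities are open-loop.

\subsection{Main results}

Throughout, $C$ denotes an absolute constant whose value may change, and
logarithms are natural unless a base is shown.

\begin{theorem}\label{thm:main}
There is a protocol, which does not depend on $n$, that always decodes all
packets and satisfies
\begin{equation}
 \E\big[(l_n-n)^2\big]^{1/2}\le \exp\big(C\sqrt{\log(n+2)}\big)
 \qquad\text{for all }n\ge0 .
\end{equation}
In particular, $L_n=n+n^{o(1)}$.
\end{theorem}

\begin{theorem}\label{thm:open}
For every $A\ge1$ there is $c_A>0$ such that the following holds for all large
$n$. Let $m\le n+A\sqrt n$, and let $n$ users choose their sets of slots
independently from any distribution on the subsets of $\{1,\dots,m\}$. Then SIC
fails to decode all of them with probability at least $c_A$. Hence every
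open-loop protocol has $L_n\ge n+c_1\sqrt n$, even if $n$ is known.
\end{theorem}

\begin{theorem}\label{thm:delay}
Let packets arrive according to a Poisson process of rate $\lambda=1-\eps$, with
$0<\eps<1$.
\begin{enumerate}
\item With gated access, the protocol of Theorem \ref{thm:main} is stable. For
$\eps\le1/2$, its mean delay in steady state is at most
$\eps^{-1}\exp(C\sqrt{\log(1/\eps)})$, whereas every protocol has mean delay at
least $1/(4\eps)$.
\item If the AP can store only $M$ collision signals, then a windowed version is
stable whenever $\eps>M^{-1}\exp(C\sqrt{\log M})$.
\end{enumerate}
\end{theorem}

The theorems are proved in Sections \ref{sec:assembly}, \ref{sec:lower} and
\ref{sec:delay}. Table \ref{tab} compares the CRI lengths.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Protocol & Overhead $L_n-n$ & Reference\\ \hline
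Best $d$-ary SICTA & $\approx(1/\log2-1)\,n$ & \cite{vogel}\\ \hline
Any open-loop protocol & $\ge c_1\sqrt n$ & Theorem \ref{thm:open}\\ \hline
Our protocol & $\le\exp(C\sqrt{\log n})$ & Theorem \ref{thm:main}\\ \hline
\end{tabular}
\caption{Slots lost in comparison with a perfect schedule, for large $n$.}
\label{tab}
\end{table}

\section{Background}\label{sec:background}

\subsection{Tree algorithms}

In the standard binary tree algorithm (STA) \cite{capetanakis}, the users in a
collision split by fair coin flips, and the two parts are resolved in turn. For
$m$ users, each level of the tree below the root has at most $m$ nodes, and the
depth exceeds $d$ with probability at most $m^22^{-d}$. The length of STA
therefore has $L^2$ norm $O(1+m\log(m+2))$. We use STA for small sets of users
and as a fallback.

\subsection{Successive interference cancellation}

With SIC, a slot can be lost in two ways. It can be idle, or its last packets can
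be decoded from other slots before it is used. We use a sparse random design in
which the cascades of cancellations stay slightly subcritical. This makes the
second kind of loss very rare, but it leaves a small fraction of idle slots.

Suppose that the AP can address one undecoded user individually. We call this
user a \emph{carrier}. The AP asks the carrier to join every slot until a success
occurs. That success is the first slot which would otherwise have been idle. The
carrier is then cancelled from the earlier slots. Thus one carrier saves one idle
slot.

To find carriers, we let some users hide in a large number of \emph{cells}. We
add to each slot a roughly $\poi(x)$ number of other users, called
\emph{tracers}. When a tracer is decoded from a slot, the AP learns that no cell
of this slot holds an undecoded user. Slots with one tracer are $x$ times as
frequent as slots with none. So while an occupied cell survives with probability
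about $\ex^{-\tau}$, an empty cell survives with probability about
$\ex^{-x\tau}$. If $x\tau$ is a large multiple of $\log n$, then every surviving
cell holds a carrier. One carrier involves about $\ex^{x+\tau}$ slots, nearly all
of which deliver a packet later. Taking $x$ and $\tau$ of order $\sqrt{\log n}$
leads to Theorem \ref{thm:main}.

\subsection{Related work}

It is known that SIC allows throughput arbitrarily close to one. Narayanan and
Pfister \cite{narayanan} showed this for the irregular repetition scheme of Liva
\cite{liva}. For Poisson arrivals, see Peeters and Van Houdt \cite{peeters}.
Coded splitting trees \cite{sorensen} and frameless ALOHA with feedback
\cite{lazaro} combine coding with adaptivity, and their gains were evaluated
numerically. We know of no earlier protocol in our model with overhead
$o(\sqrt n)$.

Other works strengthen the receiver or the users. Throughput one is attainable
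when collision multiplicities are observed \cite{pippenger}, and it can be
approached when the receiver solves linear systems \cite{bender}. If the users
also cancel interference, a tree algorithm reaches $0.924$ \cite{atic}. Klausen,
Pagh and Walzer \cite{klausen} prove lower bounds for peeling in terms of the
number of replicas per item. Theorem \ref{thm:open} does not restrict this
number.

We borrow several ideas. The analysis of a queue of decodable slots follows that
of LT codes \cite{luby}, whose overhead is $\sqrt n$ up to logarithms. Decoding
as a travelling wave comes from spatial coupling \cite{kudekar,walzer}, and
restarting a stalled decoder with one chosen symbol is known as doping
\cite{doping}. Exponential clocks for size-biased orders are used as in Aldous
\cite{aldous}. Discarding all cells of a negative test is the basic rule of group
testing \cite{aldridge}. Estimating $n$ from idle slots is standard, see
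\cite{greenberg,kodialam}.

\section{Analysis}\label{sec:analysis}

\subsection{Parameters and tools}

Until the end of Proposition \ref{prop:bounded}, we assume that a bound $N\ge n$
is known and that $N$ exceeds a large constant $N_0$. We also allow public
randomness. Both assumptions are removed in Section \ref{sec:assembly}. Set
\begin{equation}
 \kappa=\sqrt{\log N},\quad K=\ex^{\kappa},\quad x=12\kappa,\quad
 \delta_1=K^{-2},\quad\delta_2=K^{-15},\quad\rho=K^{-16},\quad
 \mu_*=\log(100/\delta_2).
\end{equation}
The notation $\Ot$ hides powers of $\log N$. Note that $\Ot(\rho)=o(\delta_2)$
and that every fixed power of $K$ is $N^{o(1)}$. We write \emph{whp} for ``with
probability $1-O(N^{-4})$''. For example, STA resolves $m\le N$ users in
$\Ot(m+1)$ slots whp.

The AP sometimes postpones or ignores a possible decoding. The word ``decoded''
always refers to the instructions of the protocol. Decoded users may go on
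transmitting, since their packets are cancelled. A slot is \emph{wasted} if it
belongs to an STA call or if no packet is decoded from it. At most $n$ slots are
not wasted.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item For a set of $m\le N$ undecoded users, the AP can use $\Ot(\rho^{-3})$
wasted slots to obtain $\hat m$ with $|\hat m-m|\le\rho m$ whp.
\item Let $Z_1,\dots,Z_k$, $k\le2N$, be i.i.d.\ in $\mathbb R^3$ with continuous
marginals, and let $0\le g\le10\log N$ be a fixed function. With probability
$1-O(N^{-10})$, simultaneously for all boxes $B$, the sum
$\sum_{i:Z_i\in B}g(Z_i)$ differs from its mean $\bar g_B$ by at most
$\rho\bar g_B+\rho^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) For each $0\le i\le\lceil\log_2N\rceil$, use $\lceil\rho^{-3}\rceil$ slots in
which each user transmits with probability $1-\exp(-2^{-i})$. Whp each observed
fraction $f_i$ of idle slots is within $\rho/100$ of $\exp(-m2^{-i})$. If
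$m\ge1$, then some $f_i$ lies in $[0.2,0.7]$, and we take
$\hat m=-2^i\log f_i$. If there is no such $i$, we take $\hat m=0$.

2) For one box and half the tolerance, Bernstein's inequality bounds the failure
probability by $2\exp(-\Omega(\rho^{-1}/\log N))$. Cut each axis into $N^2$
intervals of equal probability, and take a union bound over the at most $N^{12}$
grid boxes. Every box lies between two grid boxes whose means differ by $o(1)$.
\end{proof}

\subsection{Waves}

Our two subroutines share a common design, which we call a \emph{wave}. It is
applied to a set $P$ of $m$ undecoded users, given an estimate
$\hat m=(1+O(\rho))m$ with $\hat m\ge\rho^{-10}$. Put
\begin{equation}
 \varphi(y)=\tfrac12\rho^2\ex^{-\rho^2|y|},\qquad\alpha(y)=m\varphi(y),
\end{equation}
and define $S>0$ by $\hat m\varphi(S)=\rho^{-7}$. Then $S=\Ot(\rho^{-2})$, and
$\alpha\ge\rho^{-7}/2$ on $[-S,S]$.

The following variables are public, and they are drawn afresh for each wave.
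There are $N^6$ cells $c$ with positions $\xi_c$, and $J$ slots $j$ with
positions $\zeta_j$. All positions are i.i.d.\ with density $\varphi$. Given the
positions, we draw independent variables
$X_{jc}\sim\poi(\ex^{\zeta_j-\xi_c})$, and we declare each cell \emph{early}
independently with probability $1-\exp(-\ex^{-S-\xi_c})$.

Each user $u\in P$ picks a uniform cell $c$, and we set $\xi_u=\xi_c$. Whp the
chosen cells are distinct, and we condition on this. The user transmits in slot
$j$ if $X_{jc}\ge1$. While it is undecoded, it contributes $X_{jc}$ \emph{points}
to that slot. The \emph{status} of a slot is its number of points, capped at $2$.
To \emph{serve} a slot of status $1$ is to decode its user and cancel the packet
everywhere. A slot that contains one user with two or more points has status $2$
and is not served.

A wave begins with an STA call on the users in early cells. It ends with an STA
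call on the users of $P$ that remain. In between, it runs in one of two modes.

\subsubsection{The sweep}
A sweep consumes carriers, which are users outside $P$. It takes
$J=\lceil(1+\delta_2)\hat m\rceil$. It may also be given \emph{ties}. These are
disjoint subsets of $P$, fixed beforehand and with at most $\rho m$ members in
total, each of which is the content of a stored collision. When only one member
of a tie is left, it is decoded from that collision.

The slots are sent in order of increasing $\zeta_j$, and the current carrier
joins each of them. A \emph{batch} ends at the first slot without points, from
which the carrier is decoded. (If the slots run out, the carrier transmits
alone.) The \emph{queue} consists of the sent slots of status $1$. After a batch,
the AP serves the queue in a fixed order until it is empty. It then starts the
next batch with a new carrier.

\subsubsection{The sieve}
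A sieve produces carriers. Its input is a set of $n'$ users and an estimate
$\hat n'=(1+O(\rho))n'$ with $\hat n'\ge\rho^{-11}$. Define $q$ by
$1-q=(1-\delta_1)qx\ex^x$, so that $q\ge1/(2x\ex^x)\ge\rho$. Each user joins $P$
with probability $q$, and otherwise becomes a tracer. We take $\hat m=q\hat n'$
and $J=\lceil(1-q)\hat n'/x\rceil$. Each tracer transmits in one uniformly chosen
slot. There are no ties.

All $J$ slots are sent at once. Those which are idle, or which have no tracer and
one point, are set aside for good. The queue consists of the other tracer-free
slots of status $1$, so it is initially empty. Whenever a slot $j$ is reduced to
a single tracer, that tracer is decoded and all cells with $X_{jc}\ge1$ are
\emph{excluded}. An excluded cell cannot hold an undecoded user.

A pointer $a$ starts at $-\infty$. When the queue is empty, $a$ moves to the
right. It stops at the first cell that is not excluded and does not belong to a
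decoded user. This cell is \emph{offered} as a carrier. The sieve pauses until
the user in the cell has been decoded, and then serves the queue until it is
empty. It terminates when $a$ reaches $S-\log\kappa$.

Let $bm$ be the number of tracer-free slots. In a sweep these are all the slots,
so
\begin{equation}\label{eq:b}
 b=1+\delta_2+O(\rho)\quad\text{(sweep)},\qquad
 b=1-\delta_1+\Ot(\rho)\quad\text{(sieve)}.
\end{equation}
The second formula holds whp. Indeed, the number of tracers is
$xJ(1+O(\rho))$, we have $J\ex^{-x}=(1-\delta_1)\hat m+O(1)$, and the
bounded-differences inequality gives deviations
$\Ot(\sqrt{n'})=o(\rho m)$. In the same way, whp $(1+\Ot(\rho))xbm$ slots have
exactly one tracer, and no slot has more than $\log^2N$ tracers. We condition on
$P$ and on the choices of the tracers.

The two subroutines have the following guarantees.

\begin{proposition}\label{prop:sweep}
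Whp a sweep that is supplied with carriers uses at most $2\delta_2m$ of them and
wastes $\Ot(\rho^{-9})$ slots. Its STA calls involve $\Ot(\rho^{-9})$ users.
\end{proposition}

\begin{proposition}\label{prop:sieve}
Whp every cell offered by a sieve holds exactly one undecoded user, and at least
$K^{-14}n'/(6x)$ cells are offered. The sieve wastes $\Ot(\rho^{-9})$ tracer-free
slots, and its STA calls involve $\Ot(\rho^{-9})$ users.
\end{proposition}

We first analyse the \emph{ideal} sieve, whose pointer skips all empty cells. In
the proof of Proposition \ref{prop:sieve} we show that the real sieve agrees with
it whp.

\subsection{A representation by independent clocks}

For each $u\in P$, let $E_u$ be a standard exponential variable. For each slot,
let $E'_j<\Gamma_j$ be the first two points of a unit-rate Poisson process. All
of these are independent. Put
\begin{equation}
 \sigma_u=\xi_u+\log E_u,\qquad r_j=\zeta_j-\log\Gamma_j,\qquad
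 r_j'=\zeta_j-\log E_j'.
\end{equation}
We call $\sigma_u$ the \emph{clock} of $u$, and $\ex^{-\xi_u}$ its
\emph{weight}. At any moment, let $W$ be the total weight of the undecoded users
of $P$, and let $v=-\log W$.

\begin{lemma}\label{lem:rep}
The order of decoding and the statuses of the unserved slots have the same joint
law as in the following model. The early users are those with $\sigma_u\le-S$.
Each service decodes the undecoded user with the smallest clock. An unserved slot
has status $2$ if $v\le r_j$, status $1$ if $r_j<v\le r'_j$, and status $0$ if
$v>r_j'$.
\end{lemma}

\begin{proof}
Condition on the positions, and reveal only the statuses and the decoded users.
By induction on the steps, the unserved slots are conditionally independent. The
points of slot $j$ are distributed as a Poisson process with mean
$\ex^{\zeta_j-\xi_u}$ on each undecoded user $u$, conditioned on the current
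status.

Two facts follow. First, the single point of a served slot belongs to $u$ with
probability $\ex^{-\xi_u}/W$, independently of the other slots. The smallest clock
obeys the same rule, because $\ex^{\sigma_u}$ is exponential with rate
$\ex^{-\xi_u}$ and hence memoryless. Second, suppose a user is removed and $W$
falls to $W'$. The status of slot $j$ then changes like the capped count of a
unit-rate Poisson process when $[0,\ex^{\zeta_j}W]$ shrinks to
$[0,\ex^{\zeta_j}W']$. This is the rule in the model. Users removed through a tie
or by the pointer are determined by what has been revealed, so they do not
disturb the induction. Finally,
$\P(\sigma_u\le-S\mid\xi_u)=1-\exp(-\ex^{-S-\xi_u})$.
\end{proof}

We work in this model and describe the run by a continuous path. A variable $s$
starts at $-S$. During a service, it increases to the clock of the user being
decoded. In a sieve, $a$ moves continuously and we put $\tau=\ex^{s-a}$. In a
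sweep, we put $a=-\infty$ and $\tau=\infty$, and we let a variable $z$ increase
from $-\infty$ during the batches. Slot $j$ is sent when $z=\zeta_j$. If the last
batch runs out of slots, $z$ goes on to $+\infty$. For a sweep we also put
$\mu=\alpha(s)\ex^{z-s}$. Apart from tied users and one user on the boundary, the
undecoded users are those with $\sigma_u>s$ and $\xi_u>a$.

Write $G(y)=1-(1+y)\ex^{-y}$ for the distribution function of $\Gamma_j$, and set
$\Psi(y)=\int_0^yG(t)\,dt/t$. Sums and counts over $j$ refer to tracer-free slots
unless we say otherwise.

\begin{lemma}\label{lem:est}
Whp all $E_u,E'_j,\Gamma_j$ lie in $[N^{-6},10\log N]$, and the following holds.
Let $s\in[-S,S]$, $\alpha=\alpha(s)$ and $t\in[1,\infty]$. Let $y$, and an
interval $I$ of length at most $2$, lie within $10\log N$ of $s$. Then
\begin{align}
 \textstyle\sum_{u:\,\sigma_u>s,\ \xi_u>s-\log t}\ex^{-\xi_u}
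   &=\alpha\ex^{-s}\big(1-\ex^{-t}+\Ot(\rho)\big),\label{eq:W}\\
 \#\{u:\sigma_u\in I,\ E_u<t\}&\simeq(1-\ex^{-t})\,\alpha|I|,\label{eq:users}\\
 \textstyle\sum_{u:\,\sigma_u\in I,\ E_u<t}E_u&\simeq G(t)\,\alpha|I|,
   \label{eq:weight}\\
 \#\{j:r_j\in I,\ \Gamma_j<t\}&\simeq b\,G(t)\,\alpha|I|,\label{eq:release}\\
 \#\{j:\zeta_j\in I,\ E_j'<t\}&\simeq b\,(1-\ex^{-t})\,\alpha|I|,\label{eq:sent}\\
 \#\{j:r_j\ge y,\ \zeta_j\le y+\log t\}&=\alpha\big(b\Psi(t)+\Ot(\rho)\big)
   \qquad\text{if }t\le\log N .\label{eq:stored}
\end{align}
Here $\simeq$ allows an error $\Ot(\rho\alpha|I|+\rho^{-2})$. The contribution of
the tied users to \eqref{eq:W}--\eqref{eq:weight} is within the stated errors. In
a sieve,
\begin{equation}\label{eq:tracer}
 \sum_{j\text{ with one tracer}:\ r'_j<y}\ex^{\zeta_j}
 =(1+\Ot(\rho))\,xb\,\alpha\,\ex^{y}.
\end{equation}
Finally, only $\Ot(\rho^{-9})$ users of $P$ and tracer-free slots have a position
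of modulus larger than $S-10\log N$.
\end{lemma}

\begin{proof}
The first claim is a union bound. The pair $(\sigma_u,E_u)$ has intensity
$\alpha(\sigma+\log(1/E))\ex^{-E}$. The pairs $(r_j,\Gamma_j)$ and
$(r'_j,E'_j)$ have intensities $b\alpha(r+\log\Gamma)\Gamma\ex^{-\Gamma}$ and
$b\alpha(r'+\log E')\ex^{-E'}$. Since $\log\alpha$ is $\rho^2$-Lipschitz, we may
replace $\alpha(\cdot)$ by $\alpha(s)$ at the cost of a factor $1+\Ot(\rho^2)$.
Integration then shows that the right-hand sides are the means, within the stated
errors. For instance, the substitution $w=\ex^{s-\xi}$ turns the mean in
\eqref{eq:W} into $\alpha\ex^{-s}\int_0^t\ex^{-w}dw$.

For concentration, apply Lemma \ref{lem:tools} to the triples
$(\xi_u,\sigma_u,E_u)$, $(\zeta_j,r_j,\Gamma_j)$ and $(\zeta_j,r'_j,E'_j)$,
treating the tied users separately. For \eqref{eq:W}, use
$g=\ex^{k-\xi_u}\mathbf 1\{\sigma_u>k\}\le E_u$ with $k=\lfloor s\rfloor$. For
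\eqref{eq:tracer}, use $g=\ex^{\zeta_j-k}\mathbf 1\{r'_j<k\}\le E'_j$ with
$k=\lceil y\rceil$. We truncate $g$ at $10\log N$ and take a union bound over the
$\Ot(\rho^{-2})$ values of $k$. The last claim holds because the expected number
in question is $O(\rho^{-2}\alpha(S))=O(\rho^{-9})$.
\end{proof}

We assume from now on that these estimates hold. As long as $s\le S$ and
$\tau\ge1$, Equation \eqref{eq:W} gives
\begin{equation}\label{eq:v}
 v=s-\log\alpha(s)-\log(1-\ex^{-\tau})+\Ot(\rho).
\end{equation}
In particular $s-\log N-1\le v\le s$. In a sweep, we also get
$\ex^{z-v}=(1+\Ot(\rho))\mu$.

\subsection{Stability of the waves}

An \emph{avalanche} is the period of service that follows a batch. In a sieve, it
is the decoding of an offered user together with the services that follow. A slot
is \emph{lost} if its status drops to $0$ after it was sent and without its being
served. We do not count the slots that were set aside. We call the run
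\emph{regular} up to a given moment if so far $s\le S$, and also $\tau\ge\kappa$
in a sieve and $\mu\le\mu_*$ in a sweep.

\begin{lemma}\label{lem:avalanche}
Whp the following holds while the run is regular.
\begin{enumerate}
\item No batch contains more than $\lceil\rho^{-1}\rceil$ slots.
\item An avalanche that starts at $s$ increases $s$ by less than
$h=\rho^{-3}/\alpha(s)$, and it increases $v$ by at most $2h$.
\item These avalanches lose $\Ot(\rho^{-5})$ tracer-free slots in total.
\end{enumerate}
\end{lemma}

\begin{proof}
1) We have $\ex^{z-v}\le\mu_*+1$, so a slot with $E'_j>\mu_*+1$ has no points
when it is sent. Each slot has this property independently, with probability at
least $\delta_2/300$. Since $(1-\delta_2/300)^{1/\rho}\le\ex^{-K/300}$, whp there
is one among any $\lceil\rho^{-1}\rceil$ consecutive slots.

2) Let $s,\tau,\alpha$ be the values at the start, and put
$\theta=1-\ex^{-\tau}\ge1/2$. Follow the avalanche until it ends or until $s$ has
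increased by $h$. Note that $h\le2\rho^4$. Since $\alpha h=\rho^{-3}$, the errors
in \eqref{eq:users}--\eqref{eq:release} are $\Ot(\rho)\alpha h$.

Each served user has $\sigma_u\in(s,s+h]$ and $E_u\le\tau\ex^h$, and its weight
is at most $E_u\ex^{-s}$. The offered user, and each user decoded through a tie,
has weight $\Ot(\ex^{-s})$. There are at most as many of the latter as there are
tied users served. By \eqref{eq:weight}, the total weight removed is at most
$(G(\tau)+\Ot(\rho))\alpha h\ex^{-s}$. For $\tau\ge1$ we have
$G(\tau)\le1-2\ex^{-\tau}\le\theta^2$. So, by \eqref{eq:v}, $v$ increases by at
most $(\theta+\Ot(\rho))h$.

A slot that joins the queue has $r_j$ in the interval crossed by $v$. In a sweep
it has been sent, so it also has $\Gamma_j\le\mu_*+1$. By \eqref{eq:b}, we have
$b\le1-\delta_2$ in a sieve. In a sweep,
\[
 b\,G(\mu_*+1)=b\Big(1-\frac{(2+\mu_*)\delta_2}{100\ex}\Big)\le1-\delta_2 .
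\]
By \eqref{eq:release} and part 1, at most
$(1-\delta_2+\Ot(\rho))\theta\alpha h$ services take place.

For $s$ to increase by $h$, every untied user with $\sigma_u\in(s,s+h)$ and
$E_u<\tau$ must be served, because such a user has $\xi_u>a$. By
\eqref{eq:users} there are $(\theta-\Ot(\rho))\alpha h$ of them. This exceeds the
number of services, so the avalanche ends first.

3) A lost slot has $r'_j$ in the interval crossed by $v$. Hence
$|\zeta_j-s|\le10\log N$ and $2h\le y_j:=3\rho^{-3}/\alpha(\zeta_j)$. There are
two cases.

If the slot had status $2$ when the avalanche started, then
$r'_j-r_j\le y_j$. Given the positions, these events are independent. They have
probabilities at most $y_j$, because $E'_j/\Gamma_j$ is uniform on $[0,1]$.

Otherwise the slot was sent in the preceding batch of a sweep. Then
$r'_j\in[v_j,v_j+y_j]$, where $v_j$ is the value of $v$ at which it was sent. Now
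$v_j$ depends only on the positions, the clocks and the earlier slots, and the
density of $\log E'_j$ is at most $1$. Given all of these, the event has
probability at most $y_j$.

By Lemma \ref{lem:tools}, the sum of the $y_j$ over $|\zeta_j|\le S+10\log N$ is
$\Ot(\rho^{-3}S)=\Ot(\rho^{-5})$. Chernoff's bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:regular}
Whp, as long as $s\le S$, we have $\tau>\kappa$ in a sieve and $\mu<\mu_*$ in a
sweep. In particular, $s$ exceeds $S$ before the wave terminates.
\end{lemma}

\begin{proof}
Suppose not, and let moment 2 be the first moment at which $\tau=\kappa$,
respectively $\mu=\mu_*$. Let moment 1 be the last earlier moment at which either
$s=s_2-1$, or $\tau=\kappa+1$, respectively $\mu=\mu_*-1$. It exists because
initially $\tau=\infty$, respectively $\mu=0$. Put $t=s_2-s_1\le1$ and
$\alpha=\alpha(s_2)$. The run is regular up to moment 2. As
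$\alpha\ge\rho^{-7}/2$, Lemma \ref{lem:avalanche} shows that only
$\Ot(\rho)\alpha$ slots have been lost.

\emph{Sieve.} The value $\tau$ decreases only when the pointer moves, so the
queue is empty at moment 2. By \eqref{eq:v},
\[
 v_2-v_1=t+\ell+\Ot(\rho),\qquad
 \ell=\log\frac{1-\ex^{-\tau_1}}{1-\ex^{-\kappa}}\ge0 .
\]
Each slot with $r_j\in[v_1,v_2)$ was served or lost between the two moments. Each
user served in this period has $E_u\le\kappa+1$. So \eqref{eq:release} and
\eqref{eq:users} give $b(t+\ell)\le(1-\ex^{-\kappa-1})t+\Ot(\rho)$, that is,
\[
 (b-1+\ex^{-\kappa-1})\,t+b\,\ell\le\Ot(\rho).
\]
The first coefficient is at least $1/(3K)$, by \eqref{eq:b}. Either $t=1$, or
$\tau_1=\kappa+1$ and then $\ell\ge1/(2K)$. Both cases are contradictory.

\emph{Sweep.} The value $\mu$ increases only when $z$ does. So moment 2 lies in a
batch, and the queue holds $O(\rho^{-1})$ slots. Put
$\ell=\log(\mu_2/\mu_1)\ge0$, so that $z_2-z_1=t+\ell+O(\rho^2)$. Between the two
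moments, a slot with $E'_j<\mu_*-2$ has a point when it is sent. By
\eqref{eq:sent}, at least
\[
 \alpha\big(b(1-\ex^{2-\mu_*})(t+\ell)-\Ot(\rho)\big)
\]
slots are sent with a point. By \eqref{eq:stored}, the number of sent slots of
status $2$ grows by
\[
 \alpha\big(b\Psi(\mu_2)-b\Psi(\mu_1)+\Ot(\rho)\big)
 \le\alpha\big(b\,G(\mu_*)\ell+\Ot(\rho)\big).
\]
By \eqref{eq:users}, at most $\alpha(t+\Ot(\rho))$ slots are served. Every slot
sent with a point has status $2$, is queued, is served or is lost. Therefore
\[
 \big(b(1-\ex^{2-\mu_*})-1\big)\,t+b\,\ex^{-\mu_*}(1+\mu_*-\ex^2)\,\ell
 \le\Ot(\rho).
\]
The two coefficients are at least $\delta_2/2$ and $\delta_2\mu_*/200$. Either
$t=1$ or $\ell\ge1/\mu_*$. The left-hand side is thus at least $\delta_2/200$,
which is a contradiction.
\end{proof}

\textbf{Proof of Proposition \ref{prop:sweep}:}
By Lemma \ref{lem:regular}, the STA calls involve only users with
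$|\sigma_u|\ge S$. By Lemma \ref{lem:est}, there are $\Ot(\rho^{-9})$ of them. A
slot that is sent without points delivers a carrier. Any other slot is served, or
is lost before $s$ reaches $S$, or still has a point when $s=S$. Lemma
\ref{lem:avalanche} bounds the second kind. A slot of the third kind has
$r'_j\ge S-\log N-1$ and hence $\zeta_j>S-10\log N$, so there are
$\Ot(\rho^{-9})$ of these.

At least $m-\rho m-\Ot(\rho^{-9})=(1-\Ot(\rho))m$ slots are served. The number of
carriers used is therefore at most $J+1-(1-\Ot(\rho))m\le2\delta_2m$. \qed

\textbf{Proof of Proposition \ref{prop:sieve}:}
Consider first the ideal sieve. The STA calls and the wasted slots are bounded as
in the previous proof. In addition, a slot that was set aside has $r_j<-S$, so
there are $\Ot(\rho^{-9})$ such slots. At most $bm$ users are served. The number
of offered users is therefore at least
\[
 m-bm-\Ot(\rho^{-9})\ge\delta_1m/2\ge\delta_1qn'/3\ge K^{-14}n'/(6x).
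\]

It remains to show that every empty cell $c$ with $\xi_c\le S-\log\kappa$ is
excluded before the pointer reaches it. Put
$s_c=\max(-S,\xi_c+\log\kappa)\le S$. By Lemma \ref{lem:regular}, we have
$s\ge s_c$ when $a=\xi_c$. Equation \eqref{eq:W} with $t=\infty$ then gives
$W\le1.01\,\alpha(s_c)\ex^{-s_c}$. Let $\mathcal J_c$ be the set of one-tracer
slots of status $0$ at this moment. Their tracers have been decoded. By
\eqref{eq:tracer} with $y=s_c-\log(1.01\,\alpha(s_c))$,
\begin{equation}\label{eq:evidence}
 \sum_{j\in\mathcal J_c}\ex^{\zeta_j-\xi_c}\ge0.9\,x\,\ex^{s_c-\xi_c}
 \ge0.9\,x\kappa=10.8\log N .
\end{equation}

The bound on the sum in \eqref{eq:evidence} concerns only positions, statuses and
the order of decoding. By Lemma \ref{lem:rep}, it holds whp, for all such $c$, in
the ideal sieve built from the variables $X_{jc}$. That run does not depend on the
variables $X_{jc}$ of the empty cells. Given the positions and the run, the
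probability that $X_{jc}=0$ for all $j\in\mathcal J_c$ is thus at most
$N^{-10.8}$. A union bound over the $N^6$ cells shows that the real sieve and the
ideal sieve agree whp. \qed

\subsection{The full protocol}\label{sec:assembly}

At the end of a sieve, every slot with one tracer has delivered it. Every slot
with at least two tracers holds exactly those tracers, and we call them a
\emph{group}. The groups are disjoint. We now resolve them, using carriers from
another sieve.

\begin{proposition}\label{prop:bounded}
For each $N\ge N_0$ there is a protocol without public randomness such that, for
every $n\le N$, $\P(l_n>n+K^{208})\le N^{-2}$.
\end{proposition}

\begin{proof}
The AP first obtains an estimate $\hat n$ from Lemma \ref{lem:tools}. Let $k_*$
be the largest $k\ge1$ with $2^{-k}\hat n\ge\rho^{-11}$, and let $k_*=0$ if there
is none. For $1\le k\le k_*$, each user joins \emph{class} $k$ with probability
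$2^{-k}$. Otherwise it joins no class. Whp class $k$ has
$n_k=(1+O(\rho))2^{-k}\hat n$ members.

In round $k=1,\dots,k_*$, we run a sieve on class $k$. For $k\ge2$, its carriers
are used to resolve the groups of class $k-1$, as described below. Carriers that
are not needed for this transmit alone, so each of them gives a success. After
the last round, STA is run on all undecoded users. These are the $O(\rho^{-11})$
users in class $k_*$ or in no class.

To resolve the groups of a class, we repeat the following step. Each undecoded
tracer joins a \emph{layer} $P$ with probability $\rho^2$, and the AP estimates
$m=|P|$. If $\hat m\ge\rho^{-10}$, it runs a sweep on $P$. Otherwise it resolves
all remaining tracers of the class by STA and stops. Outside STA calls, the last
member of a group is always decoded from the slot of that group.

The ties of a sweep are the groups whose undecoded members all lie in $P$. Any
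other group can only release a user outside $P$, which does not affect the sweep.
Suppose that $T$ tracers are undecoded before the step. Whp the procedure stops
only if $T=O(\rho^{-12})$, and it runs a sweep only if $T\ge\rho^{-11}$. In the
latter case, whp $m\ge\rho^2T/2$. A group with $g\ge2$ undecoded members becomes a
tie with probability $\rho^{2g}$, so the expected number of tied users is at most
$\rho^4T$. The groups behave independently and have at most $\log^2N$ members.
Hence whp at most $\rho^3T/2\le\rho m$ users are tied, as required. There are
$\Ot(\rho^{-2})$ layers for each class.

The layers are disjoint. By Proposition \ref{prop:sweep}, round $k$ needs at most
$2\delta_2n_{k-1}\le5K^{-15}n_k$ carriers. By Proposition \ref{prop:sieve}, at
least $K^{-14}n_k/(6x)$ are available, which is enough. The interleaving changes
neither subroutine. The sieve only needs its offered user to be decoded, and the
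sweep only needs that user to be alone in its cell.

We now count the wasted slots. There are $\Ot(\rho^{-2})$ estimates and waves, and
each wastes $\Ot(\rho^{-9})$ slots, not counting slots with tracers. The remaining
STA calls involve $\Ot(\rho^{-12})$ users in total. The slot of a group is wasted
only if an STA call decodes its last member. The total waste is therefore
$\Ot(\rho^{-12})\le\rho^{-13}=K^{208}$.

If an instruction cannot be carried out, or after $2N$ slots, the AP jumps to the
final STA call. Hence all packets are always decoded, even if $n>N$. For each
$n\le N$, the analysis above fails with probability $N^{-4+o(1)}$. The sum over
$n\le N$ is less than $N^{-2}$. So there is a fixed value of the public variables
for which the claim holds for all $n\le N$ at once.
\end{proof}

\textbf{Proof of Theorem \ref{thm:main}:}
In slots $i=1,2,\dots$, let each user transmit with probability $2^{-i}$, until
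the first idle slot $H$. Discard these slots, and run the protocol of Proposition
\ref{prop:bounded} with $N=\max(4^H,N_0)$. We have
\[
 \P(H>i)\le n2^{-i},\qquad \P(N<n)\le\ex^{-\sqrt n}\log_2n\quad(n\ge2).
\]
In every case, $l_n$ is at most $H+2N$ plus the length of one STA call on at most
$n$ users. The event $N<n$ therefore contributes $O(1)$ to $\E[(l_n-n)^2]$. Given
$H$ with $N\ge n$, Proposition \ref{prop:bounded} bounds the conditional second
moment by
\[
 O\big(H^2+\ex^{416\sqrt{\log N}}+N^{-2}\cdot N^2\log^2N\big).
\]
Since $H$ has a geometric tail beyond $\log_2n$, the expectation of this is at
most $\exp(C\sqrt{\log(n+2)})$. \qed

The AP only broadcasts the outcome of each slot, a bounded number of control
bits, and the index of each offered cell. This is $O(\log N)$ bits per slot, and
$N\le\max(4n^4,N_0)$ with probability at least $1-1/n$.

\subsection{Open-loop protocols}\label{sec:lower}

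\textbf{Proof of Theorem \ref{thm:open}:}
The idea is that a decoder can recover half of the users while leaving many
others unseen. It would then also recover that many with $4A\sqrt n$ additional
users. Deleting these again exposes too many redundant slots.

By adding unused slots, we may take $m=\lfloor n+A\sqrt n\rfloor\le2n$. Let $\nu$
be the distribution of the patterns, and put $k=\lceil n/2\rceil$. We may assume
that $n$ users are all decoded with probability at least $1/2$. The same then
holds for fewer users. Now take $U\sim\poi(n)$ users, and give them independent
uniform labels in $[0,1]$.

\emph{Step 1: an exploration.} To \emph{inspect} a slot, scan its users in order
of their labels until two are found that have not been cancelled from this slot.
If there are fewer than two, the slot is \emph{closed}, and its uncancelled user,
if any, is decoded. First inspect the slots $1,\dots,m$. Then repeatedly cancel
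one decoded user from one open slot, and inspect that slot again. Make these
choices without using the labels. Stop as soon as $k$ users are decoded, or when
no step is possible. Each inspection decodes at most one user, and closed slots
contain only decoded users.

Let $t_j$ be the label up to which slot $j$ has been scanned, with $t_j=1$ if it
is closed. Let $\mathcal F$ be the information revealed, and let $V$ be the number
of users seen. For each pattern $e$, the labels form a Poisson process, which has
been revealed on $[0,\max_{j\in e}t_j]$. By the strong Markov property, given
$\mathcal F$,
\begin{equation}\label{eq:unseen}
 U-V\sim\poi(\Lambda),\qquad
 \Lambda=n\sum_e\nu(e)\Big(1-\max_{j\in e}t_j\Big),
\end{equation}
where an empty maximum is $0$.

\emph{Step 2: much remains unseen.} With probability at least $0.17-o(1)$, we have
$n-\sqrt n\le U\le n$ and all users can be decoded. Fix such patterns. Then $k$
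users are decoded, and the steps do not depend on the labels. Let
$D=\{j:t_j>0.99\}$. For an open slot that has been inspected, $t_j$ is the second
smallest label of its uncancelled users. So it lies in $D$ with probability at
most $0.02$.

An undecoded user whose pattern meets $D$ either has a label above $0.99$, or is
the only undecoded user with a smaller label in some open slot of $D$. The
expected number of such users is at most $0.01n+0.02m\le n/20$. By Markov's
inequality, with probability at least $1/2$ the patterns of at least
$U-k-n/10\ge n/4$ users avoid $D$.

Consider a fixed set of slots that is avoided with $\nu$-probability at most
$10^{-4}$. The probability that $n/4$ users avoid it is at most
$(4\ex\cdot10^{-4})^{n/4}=o(4^{-n})$, and there are at most $4^n$ sets. So, up to
an event of probability $o(1)$, $D$ is avoided with $\nu$-probability more than
$10^{-4}$, and then $\Lambda\ge10^{-6}n$. Altogether,
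\[
 \P\big(k\text{ users decoded},\ \Lambda\ge10^{-6}n,\ |U-n|\le\sqrt n\big)\ge1/15 .
\]

\emph{Step 3: more users.} By \eqref{eq:unseen} and Chebyshev's inequality,
$\P(|U-V-\Lambda|>6\sqrt n)\le1/36$. Hence the $\mathcal F$-measurable event
\[
 \big\{k\text{ users decoded},\ \Lambda\ge10^{-6}n,\ |V+\Lambda-n|\le7\sqrt n\big\}
\]
has probability at least $1/30$. On this event, the central limit theorem gives
$\P(4A\sqrt n\le U-n\le5A\sqrt n\mid\mathcal F)\ge c'_A>0$. So there is an $n'$
with $4A\sqrt n\le n'-n\le5A\sqrt n$ such that, among $n'$ independent users, $k$
can be decoded with probability at least $c'_A/30$.

\emph{Step 4: deletion.} Suppose this happens. The first $k$ decoded users come
from $k$ distinct slots, which contain no other users. Delete $n'-n$ of the $n'$
users uniformly at random. This leaves $n$ independent users. The number $r$ of
deleted users among the $k$ is hypergeometric with mean at least
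$(2A-o(1))\sqrt n$. So $r>A\sqrt n$ with probability $1-o(1)$. The $k$ slots now
contain only $k-r$ users. At most $(m-k)+(k-r)<n$ users can therefore be decoded.
This proves the first claim with $c_A=c'_A/60$.

Silencing decoded users does not change what the AP sees after cancellation. An
open-loop protocol thus has $\P(l_n>n+\sqrt n)\ge c_1$, and the second claim
follows from $l_n\ge n$. \qed

\subsection{Delay analysis}\label{sec:delay}

With gated access, the $n_k$ packets that arrive during the $k$-th CRI are
resolved in the next one. If $c_k$ is the length of the $k$-th CRI, then
$n_k\sim\poi(\lambda c_k)$ given $c_k$, and $c_{k+1}$ is distributed as $l_{n_k}$.
Stability means that this Markov chain is positive recurrent.

\textbf{Proof of Theorem \ref{thm:delay}:}
1) Let $f(n)$ be the bound in Theorem \ref{thm:main}. By treating
$n\ge C\eps^{-2}$ and smaller $n$ separately, we get
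\[
 f(n)\le\eps n/4+F,\qquad F=\exp\big(C\sqrt{\log(2/\eps)}\big).
\]
Write $\|\cdot\|$ for the $L^2$ norm. We have
$\|n_k\|^2=\lambda^2\|c_k\|^2+\lambda\E[c_k]\le(\lambda\|c_k\|+1/2)^2$. Hence
\[
 \|c_{k+1}\|\le(1+\eps/4)\|n_k\|+F\le(1-\eps/2)\|c_k\|+F+1 .
\]
The chain $(n_k)$ is therefore tight. It is irreducible and aperiodic, so it is
positive recurrent. By Fatou's lemma, $\|c_k\|$ and $\|n_k\|$ are $O(F/\eps)$ in
steady state.

Our protocol has $l_n\ge n+1$, because slot $H$ is idle. In steady state this
gives $\E[c_k]\ge\lambda\E[c_k]+1$, so $\E[n_k]\ge\lambda/\eps$. Each of the $n_k$
packets is delayed by at most $c_k+c_{k+1}$ slots. For $\eps\le1/2$, the mean
delay is thus at most
\[
 \frac{\E[n_k(c_k+c_{k+1})]}{\E[n_k]}=O(F^2/\eps).
\]

For the lower bound, note that in any protocol each packet is decoded from its own
slot. This slot starts after the packet arrives and ends before it is decoded. The
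backlog is therefore never smaller than that of the $M/D/1$ queue with unit
service time. The mean waiting time of that queue is
$\lambda/(2\eps)\ge1/(4\eps)$, and Little's law gives the claim.

2) Collect the arrivals in windows of length $M/4$, and treat the windows in
order. For each window, run our protocol for at most $M$ slots. If it has not
finished, resolve the remaining users by STA, which stores no collisions. At most
$M$ signals are stored at any time.

For $n\le M/2$, Markov's inequality gives $\P(l_n>M)\le2f(M)/M$, and STA then
needs $O(M\log M)$ slots on average. Windows with more than $M/2$ users have
exponentially small probability. So the mean time spent on a window is at most
$\lambda M/4+O(f(M)\log M)$. These times are i.i.d., and the system is stable when
their mean is less than $M/4$. \qed

\section{Discussions and Conclusion}

With ideal SIC and feedback, the lack of coordination costs only $n^{o(1)}$ slots.
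The cost is of order $n$ for $d$-ary SICTA, and at least of order $\sqrt n$ for
every open-loop scheme. The delay near full load has the same exponent as that of
a centralised queue.

Our protocol is not meant for practical values of $n$. We have not optimised the
constant $208$, the users send many replicas, and the cancellation is assumed to be
exact. We have also not proved any lower bound on the overhead of general protocols
that grows with $n$, nor a converse to the memory bound. The order
$\exp(O(\sqrt{\log n}))$ comes from minimising $x+\tau$ subject to
$x\tau\ge C\log n$. It would be interesting to know whether this is the true order,
and whether ternary feedback alone suffices for an overhead of $n^{o(1)}$.

\end{document}
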